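\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opinf}[1]{\lVert #1\rVert_{\infty\to\infty}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Xh}{\hat X}
\newcommand{\Hh}{\hat H}
\newcommand{\Ch}{\hat C}
\newcommand{\wt}{\tilde w}
\newcommand{\Sc}{{S^{\mathsf c}}}
\newcommand{\za}{z^{(a)}}
\newcommand{\zb}{z^{(b)}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\gmax}{g_{\max}}
\newcommand{\dmax}{\Sigma_{\mathrm{dmax}}}

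\title{Sparsity Recovery with Deterministic Missing Data Patterns:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider support recovery by Lasso when a fixed pattern of entries is missing from the design and each missing entry is imputed from the most correlated other feature. Ke and Honorio (2022) state a guarantee for this procedure under mutual incoherence of the population covariance. We show that the guarantee is false as stated, already for three Gaussian features, so it cannot be proved at its stated strength. We give a short proof of a corrected guarantee for the same algorithm, and show by example that none of the corrections can simply be dropped. The proof consists of Bernstein's inequality, the Cauchy--Schwarz inequality, and one linear identity. It also lowers the sample requirement for dual feasibility from order $s^3\log p$ to order $s^2\log p$, counted in samples where a feature and its neighbor are both observed.
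\end{abstract}

\section{Introduction}

Which entries of a dataset are missing is often decided by the way it was collected, and not by chance. For this setting, \citet{ke2022} proposed to fill each missing entry by regression on one neighboring feature and then to run Lasso. Their main result combines their Theorems 2 and 3.\footnote{All references are to the June 2022 arXiv version. The paper later appeared in \emph{Transactions on Machine Learning Research} (2024). We have not examined that version.} Suppose that the covariance $\Sigma$ of the $p$ features is positive definite on the support $S$, of size $s$, and mutually incoherent with parameter $\gamma<6/7$. Suppose also that $\lambda>20\hmax\gmax/\gamma$, where $\hmax$ and $\gmax$ are variance proxies recalled below. The claim is that on the order of $s^3\log p$ samples then suffice for strict dual feasibility, and hence for recovery of $S$, with high probability.

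Our goal is a simpler proof of this result. We do not prove it as stated, because it is false. Lasso sees the imputed matrix, whose Gram matrix is close to a matrix $\Gamma$ that depends on the missing pattern. The matrix $\Gamma$ may violate incoherence when $\Sigma$ satisfies it. Centering the analysis at $\Gamma$ repairs this error and also removes most of the work.

We first review the closest earlier work and what we take from it.

\textbf{Missing Data Techniques.}
\citet{loh2012} and \citet{datta2017} modify the Lasso objective to account for corrupted covariates, and \citet{risebrow2026} treat structured missingness with a modified Dantzig selector. For the unmodified Lasso, the idea of placing assumptions on the corrupted design is known. \citet{sorensen2015} do so with incoherence under additive measurement error. \citet{chandrasekher2020} do so with the smallest eigenvalue under imputation by conditional expectation.

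\textbf{Sparsity Recovery.}
The role of incoherence goes back to \citet{meinshausen2006} and \citet{zhao2006}. We use the primal-dual witness of \citet{wainwright2009}. From \citet{ke2022} we keep the split of the dual vector into $\za+\zb$ and the use of Cauchy--Schwarz on $\za$.

\textbf{From Population to Sample Incoherence.}
The analysis of \citet{ke2022} uses seven lemmas and two four-term expansions of a product with a perturbed inverse, of the kind found in \citet{ravikumar2010}. We instead substitute an entrywise approximation of the Gram matrix directly into the optimality conditions. This idea appears in \citet[Section 11.2]{vandegeer2009}. \citet{datta2017} also derive sign consistency from entrywise bounds, for a different estimator.

This leaves two questions:
\begin{itemize}
\item Under which conditions does the algorithm of Ke and Honorio recover the support?
\item How short can the proof be, given that the neighbors and the imputation coefficients are estimated from the same data as the regression?
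\end{itemize}

\textbf{Summary of Our Contribution.}
\begin{itemize}
\item We prove a corrected guarantee (Theorem \ref{thm:main}). The key observation is that two columns of the missing pattern cut the samples into four deterministic cells, and on each cell both imputed columns are multiples of true columns. One concentration event on these cells therefore covers all the data dependence. The only result we quote is Bernstein's inequality.
\item We disprove the original statement and justify each of four changes (Section \ref{sec:discussion}). The covariance conditions must concern $\Gamma$, unless $\Gamma$ is close to $\Sigma$. The threshold for $\lambda$ must grow when a typical sample misses many support entries. The sample size must count joint observations. Exact recovery needs a lower bound on the signal.
\end{itemize}

\section{Preliminaries}

This section fixes the model and the notation.

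\subsection{Censored Sparsity Recovery Model}

A zero-mean variable $x$ is sub-Gaussian with parameter $\sigma^2$ if $\mathbb E\exp(tx)\le\exp(\sigma^2t^2/2)$ for all real $t$. Its variance is then at most $\sigma^2$.

The rows of $X\in\R^{n\times p}$ are independent and zero-mean, with covariance $\Sigma$. We write $\sigma_i^2=\Sigma_{i,i}>0$. Each $X_{k,i}$ is sub-Gaussian with parameter $\sigma_X^2\sigma_i^2$, so $\sigma_X\ge1$. The labels are
\[
y=Xw^*+\epsilon,
\]
where $\epsilon$ has independent sub-Gaussian entries with parameter $\sigma_\epsilon^2$. The support $S$ of $w^*$ has size $s$, with $1\le s<p$. A deterministic filter $M\in\{0,1\}^{n\times p}$ reveals $X_{k,i}$ exactly when $M_{k,i}=1$. Let $\theta_i$ be the fraction of samples that miss feature $i$. We call $i$ \emph{censored} if $\theta_i>0$. Let $n_{i,j}$ be the number of samples in which both $i$ and $j$ are observed.

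\subsection{Notations}

We write $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ for the Euclidean, $l_1$ and $l_\infty$ vector norms. For a matrix, $\norm{A}_{\max}=\max_{i,j}\abs{A_{i,j}}$ and $\opinf{A}=\max_i\sum_j\abs{A_{i,j}}$. A single subscript on a matrix selects columns. The all-one vector is $\one$. We put $\dmax=\max_i\sigma_i^2$, and denote the correlations by $C_{i,j}=\Sigma_{i,j}/(\sigma_i\sigma_j)$. Throughout, $c>0$ is an absolute constant.

\section{Algorithm}

Algorithm \ref{alg} is that of \citet{ke2022}. Ties are broken by any fixed rule, and $0/0$ is read as $0$.

\begin{algorithm}[h]
\caption{Censored Sparsity Recovery \citep{ke2022}}
\label{alg}
\begin{algorithmic}[1]
\STATE For $n_{i,j}>0$, let $H_{i,j}$ be the mean of $X_{k,i}X_{k,j}$ over the samples that contain both features.
\STATE Let $\Pi(i)$ maximize $\hat\zeta_{i,j}=H_{i,j}^2/H_{j,j}$ over such $j\ne i$, and put $\hat\tau_i=H_{i,\Pi(i)}/H_{\Pi(i),\Pi(i)}$.
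\STATE Put $\Xh_{k,i}=X_{k,i}$ if $M_{k,i}=1$, and $\Xh_{k,i}=\hat\tau_iX_{k,\Pi(i)}$ otherwise.
\STATE Return a minimizer $\hat w$ of $F(w)=\frac1{2n}\norm{y-\Xh w}^2+\lambda\norm{w}_1$, where $\lambda>0$.
\end{algorithmic}
\end{algorithm}

Put $\Hh=\Xh^\top\Xh/n$ and $\Delta=\Xh-X$. We now define the population counterpart of $\Hh$. Let $\tau_i=\Sigma_{i,\Pi(i)}/\sigma_{\Pi(i)}^2$. Let $(\alpha_{k,i},\pi_k(i))$ equal $(1,i)$ if $M_{k,i}=1$ and $(\tau_i,\Pi(i))$ otherwise. Set
\begin{equation}
\Gamma_{i,j}=\frac1n\sum_{k=1}^n\alpha_{k,i}\,\alpha_{k,j}\,\Sigma_{\pi_k(i),\pi_k(j)}.
\label{eq:gamma}
\end{equation}
Since $\abs{\tau_i}\sigma_{\Pi(i)}\le\sigma_i$, each summand is at most $\sigma_i\sigma_j$ in absolute value.

Fix numbers $1\le m\le n$, $\beta>0$ and $\gamma\in(0,1]$.

\begin{assumption}[Observed Neighbors]
\label{as:nb}
For every censored feature $i$, we have $M_{k,\Pi(i)}=1$ whenever $M_{k,i}=0$, and $n_{i,\Pi(i)}\ge m$.
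\end{assumption}

The first part is Assumption 3 of \citet{ke2022}. We follow its wording, since its formula interchanges $0$ and $1$. It forces $\Pi(i)\ne i$, which we made explicit in the algorithm.

\begin{assumption}[Positive Definiteness and Mutual Incoherence]
\label{as:inc}
For $K=\Gamma$ or for $K=\Sigma$,
\begin{equation}
\lmin(K_{S,S})\ge\beta,\qquad \opinf{K_{\Sc,S}K_{S,S}^{-1}}\le1-\gamma,
\label{eq:inc}
\end{equation}
and $\norm{K-\Gamma}_{\max}\le\beta\gamma/(8s)$.
\end{assumption}

The last condition is automatic for $K=\Gamma$. The original assumptions are \eqref{eq:inc} for $K=\Sigma$ alone. They remain sufficient in the following two cases.

\begin{lemma}
\label{lem:cases}
Suppose that $\Sigma$ satisfies \eqref{eq:inc}. Then Assumption \ref{as:inc} holds, whichever neighbors are selected, if either
\textup{(i)} $\theta_i\le\beta\gamma/(32s\dmax)$ for all $i$, or
\textup{(ii)} all features have the same variance and no feature in $S$ is censored.
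\end{lemma}

\section{Guarantees of Censored Sparsity Recovery}

\subsection{Consistency of Imputation}

All the probability in the argument is contained in the first theorem. Proofs are given in the Appendix.

\begin{theorem}
\label{thm:event}
For each $\delta\in(0,1/8]$ there is an event $\Ev_\delta$ with
\[
\mathbb P(\Ev_\delta)\ge1-2p\exp(-c\,\delta^2m/\sigma_X^4)
\]
on which $\norm{\epsilon}\le2\sigma_\epsilon\sqrt n$ and the following statements hold.
\begin{enumerate}
\item[\textup{(a)}] If $n_{i,j},n_{i,j'}\ge m$ and $\abs{C_{i,j}}\ge\abs{C_{i,j'}}+\delta$, then $\hat\zeta_{i,j}>\hat\zeta_{i,j'}$.
\item[\textup{(b)}] Under Assumption \ref{as:nb}, $\abs{\Hh_{i,j}-\Gamma_{i,j}}\le\delta\sigma_i\sigma_j$ for all $i,j$.
\item[\textup{(c)}] Under Assumption \ref{as:nb}, $\norm{\Delta_i}\le\sigma_i(\sqrt{\theta_i}+\delta)\sqrt n$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{remark}
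The assumptions involve the random map $\Pi$, but the definition of $\Ev_\delta$ does not. Each result below holds at every outcome in $\Ev_\delta$ at which its assumptions hold, so no gap between neighbor scores is needed. If the top correlation leads by $\delta$ and the candidate pairs have $m$ joint observations, part (a) shows that $\Pi(i)$ is the population top neighbor. This is the role of Theorem 1 in \citet{ke2022}.
\end{remark}

\subsection{Primal-dual Witness}

Let $\wt$ minimize $F$ among vectors supported in $S$, and put
\[
r=y-\Xh\wt,\qquad z=\frac{1}{\lambda n}\Xh^\top r.
\]
Optimality of $\wt$ means that $\norm{z_S}_\infty\le1$ and $z^\top\wt=\norm{\wt}_1$. Expanding the square gives, for every $w\in\R^p$,
\begin{equation}
F(w)-F(\wt)=\frac1{2n}\norm{\Xh(w-\wt)}^2+\lambda\left(\norm{w}_1-z^\top w\right).
\label{eq:gap}
\end{equation}
Suppose that \emph{strict dual feasibility} holds, that is, $\norm{z_\Sc}_\infty<1$. Then both terms are nonnegative, and the second is positive unless $w_\Sc=0$. If $\Hh_{S,S}$ is also invertible, $\wt$ is therefore the unique minimizer of $F$.

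\subsection{Optimization}

Let $e=y-\Xh w^*=\epsilon-\Delta_Sw_S^*$, so that $r=e-\Xh_S(\wt_S-w_S^*)$. Let $P$ be the orthogonal projection onto the column space of $\Xh_S$, and choose $v\in\R^s$ with $Pr=\lambda\Xh_Sv$. Then
\begin{equation}
r=(I-P)e+\lambda\Xh_Sv,\qquad \Xh_S(\wt_S-w_S^*+\lambda v)=Pe.
\label{eq:res}
\end{equation}
Multiplying the first identity by $\Xh^\top/(\lambda n)$ gives $z_S=\Hh_{S,S}v$ and $z_\Sc=\za+\zb$, where
\[
\za=\frac1{\lambda n}\Xh_\Sc^\top(I-P)e,\qquad \zb=\Hh_{\Sc,S}\,v.
\]
When $\Hh_{S,S}$ is invertible, these are the two vectors of \citet{ke2022}. Their Theorem 2 claims $\norm{\za}_\infty<\gamma/4$, and their Theorem 3 claims $\norm{\zb}_\infty\le1-\gamma/4$.

\subsection{Bound of $\za$}

Let $d=\sum_{i\in S}\theta_i$ be the average number of missing support entries per sample. Define
\[
h^2=\max_k\sum_{i\in S}(1-M_{k,i})\sigma_i^2(w_i^*)^2,\qquad
g=\max_{j\in\Sc}\sigma_j,\qquad
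\nu=2\sigma_\epsilon+h\big(\sqrt d+\delta\sqrt s\big).
\]
For comparison, the original proxies are
\begin{align*}
\hmax^2&=\sigma_\epsilon^2+\sigma_X^2\max_k\sum_{i\in S}(1-M_{k,i})\big(\hat\tau_i^2\sigma_{\Pi(i)}^2+\sigma_i^2\big)(w_i^*)^2,\\
\gmax^2&=\sigma_X^2\max_k\max_{j\in\Sc}\Big(M_{k,j}\sigma_j^2+\tfrac94(1-M_{k,j})\tau_j^2\sigma_{\Pi(j)}^2\Big).
\end{align*}

\begin{theorem}
\label{thm:za}
Let $\delta\le1/(8s)$. On $\Ev_\delta$ and under Assumption \ref{as:nb}, we have $\norm{e}\le\nu\sqrt n$, and $\norm{\za}_\infty<\gamma/4$ for every
\[
\lambda>\lambda_0:=3\sqrt2\,g\nu/\gamma.
\]
Moreover, $\lambda_0\le20\kappa\,\hmax\gmax/\gamma$, where $\kappa=\max\{1,\sqrt d/4\}$.
\end{theorem}

\begin{remark}
The original threshold, with its constant $20$, is thus valid whenever $d\le16$. For large $d$, the order $\sqrt d$ of the extra factor cannot be improved (Example 2).
\end{remark}

\subsection{Bound of $\zb$}

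Put $\delta_0=\beta\gamma/(8s\dmax)$. Assumption \ref{as:inc} implies $\beta\le\dmax$, so $\delta_0\le1/(8s)$.

\begin{theorem}
\label{thm:zb}
Let $\delta\le\delta_0$. On $\Ev_\delta$ and under Assumptions \ref{as:nb} and \ref{as:inc}, we have $\lmin(\Hh_{S,S})\ge3\beta/4$, and $\norm{\zb}_\infty\le1-\gamma/2$ for every $\lambda>0$.
\end{theorem}

\subsection{Exact Recovery}

The two bounds combine into the corrected main theorem.

\begin{theorem}
\label{thm:main}
Fix $\delta\in(0,\delta_0]$. With probability at least $1-2p\exp(-c\,\delta^2m/\sigma_X^4)$, the following is true. If Assumptions \ref{as:nb} and \ref{as:inc} hold and $\lambda>\lambda_0$, then $\norm{z_\Sc}_\infty<1-\gamma/4$, the Lasso solution $\hat w$ is unique and supported in $S$, and
\[
\norm{\hat w-w^*}\le\eta:=\frac43\left(\frac{\nu}{\sqrt\beta}+\frac{\lambda\sqrt s}{\beta}\right).
\]
If also $\min_{i\in S}\abs{w_i^*}>\eta$, then $\hat w$ has the same support and signs as $w^*$.
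\end{theorem}

\begin{remark}
Treat $\sigma_X$ and $\dmax$ as constants, as the original statement does. For $\delta=\delta_0$, our failure probability is $2p\exp(-c'\beta^2\gamma^2m/s^2)$ for a constant $c'>0$. The original bound contains the term $s(p-s)\exp(-\beta^2\gamma^2n/s^3)$, with the constant in the exponent suppressed. Since $p\le2s(p-s)$, our bound matches it as soon as $m\ge n/s$, and gains a factor $s$ in the exponent when $m$ is proportional to $n$. We do not need $\gamma<6/7$. Because one event serves all steps, we do not reproduce the separate rate $(p-s)\exp(-n)$ stated for $\za$ alone. That term is dominated in the combined guarantee.
\end{remark}

\section{Discussions}
\label{sec:discussion}

We now show why the original statement had to be changed. In Examples 1--3 the rows are i.i.d.\ Gaussian, so $\sigma_X=1$. We describe one row $(x_1,\dots,x_p)$ in terms of independent standard normal variables $G_0,G_1,\dots$, and we take $n$ even.

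\medskip
\textbf{Example 1: incoherence of $\Sigma$ does not suffice.}
Fix $p\ge3$ and $S=\{1\}$, let the noise be standard normal, and set
\[
x_1=G_1,\qquad x_2=\tfrac12(G_1+G_2),\qquad x_3=6G_2+G_3,\qquad x_j=G_j\quad(j\ge4).
\]
Censor feature $3$ in half of the samples, and nothing else. Then $\Sigma$ satisfies \eqref{eq:inc} with $\beta=1$ and $\gamma=1/2$, and Assumption \ref{as:nb} holds with $m=n/2$. So all three original assumptions hold. The censored feature even meets the score gap condition of the original Theorem 1, which here reads $18>4$.

Work on $\Ev_{1/100}$, whose probability tends to one exponentially in $n$. Feature $3$ is correlated only with feature $2$, and $C_{3,2}>1/2$. Theorem \ref{thm:event}(a) gives $\Pi(3)=2$. Hence $\tau_3=6$ and
\[
\Gamma_{3,1}=\tfrac12\Sigma_{3,1}+\tfrac12\cdot6\,\Sigma_{2,1}=\tfrac32,
\qquad\text{although}\qquad\Sigma_{3,1}=0.
\]
By Theorem \ref{thm:event}(b),
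\[
\frac{\Hh_{3,1}}{\Hh_{1,1}}\ge\frac{1.5-0.01\sqrt{37}}{1.01}>1.4.
\]
Take any $\lambda>20\hmax\gmax/\gamma$. Theorem \ref{thm:za} does not use incoherence, and $d=0$, so $\norm{\za}_\infty<1/8$. If $\wt\ne0$, then $\abs{z_1}=1$, and therefore $\abs{\zb_3}>1.4$ and $\abs{z_3}>1$. On the other hand, a Lasso solution supported in $S$ equals $\wt$, and its optimality requires $\norm{z}_\infty\le1$. Thus \emph{for every $w_1^*\ne0$ and every $\lambda$ in the prescribed range, no Lasso solution has support $S$.}

A strong signal produces a false selection. Let $\abs{w_1^*}\ge2\lambda$, and note that $\lambda>40$. If $\wt$ were $0$, we would have
\[
\lambda\ge\lambda\abs{z_1}=\abs{X_1^\top y}/n\ge0.99\abs{w_1^*}-2\sqrt{1.01}>\lambda.
\]
So $\wt\neq0$, $\norm{\zb}_\infty>1.4$, and every Lasso solution uses a feature outside $S$. This refutes the original Theorem 3 as well as the recovery claim. The error lies in Lemma 7 of \citet{ke2022}, which asserts that $\Hh_{\Sc,S}-H_{\Sc,S}$ is small and applies a tail bound to a sum that is not centered. Here $\Hh_{3,1}-H_{3,1}\to3/2$.

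\medskip
\textbf{Example 2: the factor $\sqrt d$ is needed.}
Let $S=\{1,\dots,s\}$, $p=2s+1$, $w_S^*=\one$ and $\sigma_\epsilon=0$. Set
\[
x_i=G_0+2G_i,\qquad x_{s+i}=\tfrac12G_i\quad(i\in S),\qquad x_p=\tfrac12G_0.
\]
Censor all of $S$ in the last $n/2$ samples, so $d=s/2$. Fix $s$ and let $n\to\infty$. All limits are in probability and follow from the law of large numbers. With probability tending to one, $\Pi(i)=s+i$ for all $i\in S$, and $\hat\tau_i\to\tau_i=4$.

Put $\omega=1$ for $K=\Sigma$ and $\omega=1/2$ for $K=\Gamma$. Then $K_{S,S}=4I+\omega\one\one^\top$, and the rows of $K_{\Sc,S}$ are the rows of $I$ together with $\frac\omega2\one^\top$. The rows of $K_{\Sc,S}K_{S,S}^{-1}$ are therefore those of
\[
\frac14\Big(I-\frac{\omega\one\one^\top}{4+\omega s}\Big)\qquad\text{and}\qquad\frac{\omega\one^\top}{2(4+\omega s)}.
\]
So both $\Sigma$ and $\Gamma$ satisfy \eqref{eq:inc} with $\beta=4$ and $\gamma=1/2$.

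The entry of $e$ is $0$ on a complete sample and $sG_0+\sum_i(2-\hat\tau_i/2)G_i$ on a censored one. It follows that $\Xh_S^\top e/n\to0$ and $\Xh_p^\top e/n\to s/4$, so $\lambda\za_p\to s/4$. Thus $\lambda$ must be at least of order $s$. But $\hmax\to3\sqrt s$ and $\gmax=1/2$, so the original threshold tends to $60\sqrt s$.

Concretely, $\lambda=64\sqrt s$ gives $\za_p\to\sqrt s/256$. This contradicts the original Theorem 2 for $s>2^{10}$. For $s>2^{18}$ strict dual feasibility fails too, since $\norm{\zb}_\infty\le3/4$ by Theorem \ref{thm:zb}. The original proof adds the sub-Gaussian parameters of imputation errors that need not be independent.

\medskip
\textbf{Example 3: $m$ cannot be replaced by $n$.}
Let $p=2$, $\Sigma=I$, $S=\{1\}$ and $\sigma_\epsilon=0$. Fix $\lambda>0$ and $w_1^*=2\lambda$. Observe feature $1$ always and feature $2$ only in the first sample. Both $\Sigma$ and $\Gamma$ satisfy \eqref{eq:inc} with $\beta=1$ and any $\gamma$. As $n\to\infty$, we have $z_1\to1$ and $\Hh_{2,1}/\Hh_{1,1}\to X_{1,1}X_{1,2}$ almost surely. So the probability that $\norm{\zb}_\infty>1$ does not tend to zero.

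\medskip
\textbf{Example 4: a signal condition is needed.}
For any data, $\lambda>\norm{\Xh^\top y}_\infty/n$ gives $\hat w=0$. A lower bound on $\lambda$ alone therefore cannot imply exact recovery.

\section{Concluding Remarks}

Imputation from a neighboring feature changes the covariance that Lasso works with, and the change can destroy incoherence. Once the analysis is centered at the imputed covariance $\Gamma$, the recovery guarantee follows from one concentration event and a few lines of linear algebra.

As in \citet{ke2022}, our threshold for $\lambda$ does not in general tend to zero with $n$, because Cauchy--Schwarz ignores cancellation in $\Xh_j^\top(I-P)e$. Example 2 shows that part of this term can be a real bias. Separating the bias from the fluctuation is a natural way to seek a weaker signal condition.

\appendix

\section{Preliminary Results}

We quote Bernstein's inequality for products of sub-Gaussian variables. The two members of a pair may be dependent.

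\begin{lemma}[{\citealp[Lemma 2.7.7 and Theorem 2.8.1]{vershynin2018}}]
\label{lem:bern}
Let $(x_k,x_k')$, $1\le k\le N$, be independent pairs of sub-Gaussian variables with parameter $\sigma^2$. For an absolute constant $c_0>0$ and all $T>0$,
\[
\mathbb P\Big\{\Big|\sum_{k=1}^N\big(x_kx_k'-\mathbb E\,x_kx_k'\big)\Big|>T\Big\}
\le2\exp\Big(-c_0\min\Big\{\frac{T^2}{N\sigma^4},\frac T{\sigma^2}\Big\}\Big).
\]
\end{lemma}

\section{Proof of Lemma \ref{lem:cases}}

\begin{proof}
(i) At most a fraction $\theta_i+\theta_j$ of the summands in \eqref{eq:gamma} differ from $\Sigma_{i,j}$, each by at most $2\dmax$. So $\norm{\Sigma-\Gamma}_{\max}\le\beta\gamma/(8s)$, and we take $K=\Sigma$.

(ii) We take $K=\Gamma$. Here $\Gamma_{S,S}=\Sigma_{S,S}$. Put $a_j=\Sigma_{j,S}\Sigma_{S,S}^{-1}$. For $j\in\Sc$,
\[
\Gamma_{j,S}\Gamma_{S,S}^{-1}=(1-\theta_j)a_j+\theta_j\tau_ja_{\Pi(j)},
\]
so it suffices to show that $\abs{\tau_j}\norm{a_{\Pi(j)}}_1\le1-\gamma$. Equal variances give $\tau_j=C_{j,\Pi(j)}\in[-1,1]$, which settles the case $\Pi(j)\in\Sc$. If $\Pi(j)\in S$, then $a_{\Pi(j)}$ is a coordinate vector and $\abs{\tau_j}=\abs{a_jC_{S,\Pi(j)}}\le\norm{a_j}_1\le1-\gamma$.
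\end{proof}

\section{Proof of Theorem \ref{thm:event}}

\begin{proof}
Put $t=\delta/11\le1/88$ and $U_{k,i}=X_{k,i}/\sigma_i$. A pair of features $(i,j)$, possibly equal, partitions the samples into at most four nonempty \emph{cells} according to the value of $(M_{k,i},M_{k,j})$. There are at most $4p^2$ cells in all, and they are deterministic. Let $\Ev_\delta$ be the event that $\norm{\epsilon}^2\le4n\sigma_\epsilon^2$ and
\begin{equation}
\Big|\sum_{k\in R}(U_{k,a}U_{k,b}-C_{a,b})\Big|\le\max\big\{t\sqrt{m\abs R},\;t^2m\big\}
\quad\text{for all cells $R$ and features $a,b$.}
\label{eq:event}
\end{equation}
By Lemma \ref{lem:bern} and $\sigma_X\ge1$, each of these at most $4p^4+1$ inequalities fails with probability at most $2\exp(-c_0t^2m/\sigma_X^4)$. (For the noise, take $T=3n\sigma_\epsilon^2$.) So the total failure probability $q$ is at most $16p^4\exp(-c_0t^2m/\sigma_X^4)$. Since $q\le q^{1/4}$, the stated bound holds with $c=c_0/484$.

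From now on we work on $\Ev_\delta$. Put $\Ch_{i,j}=H_{i,j}/(\sigma_i\sigma_j)$. The right side of \eqref{eq:event} is at most $t\abs R$ when $\abs R\ge m$. So if $n_{i,j}\ge m$, then $\Ch_{i,j}$ is within $t$ of $C_{i,j}$, and both $\Ch_{j,j}$ and its square root are within $t$ of $1$. Consequently
\begin{equation}
\Ch_{i,j}/\Ch_{j,j}\quad\text{and}\quad\Ch_{i,j}/\Ch_{j,j}^{1/2}\quad\text{are within}\quad\frac{2t}{1-t}\le3t\quad\text{of }C_{i,j}.
\label{eq:ratio}
\end{equation}

(a) The second ratio has absolute value $\hat\zeta_{i,j}^{1/2}/\sigma_i$, and $6t<\delta$.

(b) For a censored feature $i$, put $\rho_i=C_{i,\Pi(i)}$ and $\hat\rho_i=\Ch_{i,\Pi(i)}/\Ch_{\Pi(i),\Pi(i)}$. Its imputed entries are $\Xh_{k,i}/\sigma_i=\hat\rho_iU_{k,\Pi(i)}$, and $\abs{\hat\rho_i-\rho_i}\le3t$ by \eqref{eq:ratio}.

Fix $(i,j)$ and one of its cells $R$. On $R$, the indices $a=\pi_k(i)$ and $b=\pi_k(j)$ are constant, and $\Xh_{k,i}\Xh_{k,j}/(\sigma_i\sigma_j)=\hat\mu\,U_{k,a}U_{k,b}$ for one $\hat\mu\in\{1,\hat\rho_i,\hat\rho_j,\hat\rho_i\hat\rho_j\}$. Let $\mu$ be the same expression without hats. Then $\abs{\hat\mu}\le(1+3t)^2$ and $\abs{\hat\mu-\mu}\le6t+9t^2$. The contribution of $R$ to $(\Hh_{i,j}-\Gamma_{i,j})/(\sigma_i\sigma_j)$ is
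\[
\frac{\hat\mu}n\sum_{k\in R}(U_{k,a}U_{k,b}-C_{a,b})+\frac{\abs R}n(\hat\mu-\mu)C_{a,b}.
\]
The right side of \eqref{eq:event} is at most $tn$. Summing over the cells gives the bound $4t(1+3t)^2+6t+9t^2\le11t=\delta$.

(c) We may assume that $i$ is censored. The set $R=\{k:M_{k,i}=0\}$ is a cell of size $n\theta_i$, for which the right side of \eqref{eq:event} is at most $n(t\sqrt{\theta_i}+t^2)$. Expanding the square gives
\begin{align*}
\frac{\norm{\Delta_i}^2}{n\sigma_i^2}=\frac1n\sum_{k\in R}(\hat\rho_iU_{k,\Pi(i)}-U_{k,i})^2
&\le\theta_i\big(1-\rho_i^2+(\hat\rho_i-\rho_i)^2\big)+(1+\abs{\hat\rho_i})^2\big(t\sqrt{\theta_i}+t^2\big)\\
&\le\theta_i+9t^2+5\big(t\sqrt{\theta_i}+t^2\big)\le\big(\sqrt{\theta_i}+\delta\big)^2.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem \ref{thm:za}}

\begin{proof}
Since $\Delta$ vanishes on observed entries, Cauchy--Schwarz gives $(\Delta_{k,S}w_S^*)^2\le h^2\sum_{i\in S}\Delta_{k,i}^2/\sigma_i^2$. Summing over $k$ and using Theorem \ref{thm:event}(c), we get
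\[
\norm{\Delta_Sw_S^*}^2\le nh^2\sum_{i\in S}\big(\sqrt{\theta_i}+\delta\big)^2\le nh^2\big(\sqrt d+\delta\sqrt s\big)^2.
\]
Hence $\norm e\le\nu\sqrt n$. For $j\in\Sc$, Theorem \ref{thm:event}(b) and $\Gamma_{j,j}\le\sigma_j^2$ give $\norm{\Xh_j}^2\le\frac98ng^2$. Therefore
\[
\abs{\za_j}\le\frac{\norm{\Xh_j}\norm e}{\lambda n}\le\sqrt{\tfrac98}\,\frac{g\nu}\lambda=\frac{\gamma\lambda_0}{4\lambda}<\frac\gamma4.
\]
For the last claim, note that $\sigma_\epsilon^2+h^2\le\hmax^2$, and that $g\le\gmax$ because every feature is observed at least once. Also $\sqrt d+\delta\sqrt s\le33\kappa/8$. By Cauchy--Schwarz,
\[
18\nu^2\le18\big(4+(33/8)^2\big)\kappa^2\hmax^2\le400\kappa^2\hmax^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:zb}}

\begin{proof}
Put $D=\Hh-K$ and $A=K_{\Sc,S}K_{S,S}^{-1}$. Theorem \ref{thm:event}(b) and Assumption \ref{as:inc} give $\norm D_{\max}\le\beta\gamma/(4s)$. So $D_{S,S}$ has spectral norm at most $\beta\gamma/4$, and $\lmin(\Hh_{S,S})\ge\beta(1-\gamma/4)\ge3\beta/4$. Since $\Hh_{S,S}v=z_S$ and $\norm{z_S}\le\sqrt s$, we have for every $j$
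\[
\abs{D_{j,S}\,v}\le\norm D_{\max}\sqrt s\,\norm v\le\frac{\beta\gamma}{4s}\cdot\frac s{\beta(1-\gamma/4)}=\frac\gamma{4-\gamma}.
\]
From $K_{S,S}v=z_S-D_{S,S}v$ we obtain the identity
\[
\zb=A\,(z_S-D_{S,S}v)+D_{\Sc,S}\,v.
\]
Hence $\norm{\zb}_\infty\le1-\gamma+(2-\gamma)\frac\gamma{4-\gamma}\le1-\frac\gamma2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
On $\Ev_\delta$, Theorems \ref{thm:za} and \ref{thm:zb} give $\norm{z_\Sc}_\infty<1-\gamma/4$ and $\lmin(\Hh_{S,S})\ge3\beta/4$. By \eqref{eq:gap}, the unique minimizer is $\hat w=\wt$. The second identity in \eqref{eq:res} gives
\[
\norm{\wt_S-w_S^*}\le\frac{\norm{Pe}}{\sqrt{3\beta n/4}}+\lambda\norm v\le\frac{\nu}{\sqrt{3\beta/4}}+\frac{\lambda\sqrt s}{3\beta/4}\le\eta.
\]
If $\abs{w_i^*}>\eta$ for all $i\in S$, then no coordinate in $S$ vanishes or changes sign.
\end{proof}

\end{document}
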